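\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sph}{\mathbb{S}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\sprod}[1]{\langle #1\rangle}
\newcommand{\st}{\text{ subject to }}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{theo}[lem]{Theorem}
\newtheorem{defi}[lem]{Definition}
\newtheorem*{mainResult}{Main Result}
\theoremstyle{definition}
\newtheorem{rem}[lem]{Remark}

\title{Soft Recovery of Angles of Arrival Without Certificates --\\ A Short Proof for General Antenna Geometries}
\author{Claude}
\date{Autonomous unpublished manuscript}

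\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Barzegar, Caire, Flinth, Haghighatshoar, Kutyniok and Wunder that $TV$-minimization approximately recovers an isolated direction of arrival for general planar antenna arrays. We smooth the reconstruction error and estimate its $L^2$-norm with Plancherel's theorem. No dual certificate, convex duality or approximation by plane waves is needed. The argument gives a stronger conclusion under a weaker condition on the array. We also make explicit two conventions on which the original proof relies, and show that the theorem is false without them.
\end{abstract}

\section{Introduction}

An array of $m$ antennas observes a superposition of plane waves, and the task is to find their \emph{directions of arrival} (DoAs). The directions and powers of the waves form a measure on the circle, and the array provides finitely many linear measurements of it. Cand\`es and Fernandez-Granda \cite{CFG} showed that a well-separated discrete measure can be recovered from its low-frequency Fourier coefficients by minimizing the total variation ($TV$) norm. Aza\"is, de Castro and Gamboa \cite{ACG} quantified how well spikes are located in the presence of noise. The method was applied to co-prime linear arrays by Tan, Eldar and Nehorai \cite{TEN}, and a semidefinite formulation for arbitrary arrays was studied by Govinda Raj and McClellan \cite{GM}.

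\subsection{TV-Minimization for General Antenna Geometries}

Let $\mu_0$ be the unknown measure, with $\norm{\mu_0}_{TV}=1$, and let $M$ be the measurement operator of the array. For exact data $b=M\mu_0$, one solves
\begin{align}
 \min \norm{\mu}_{TV} \st M\mu=b, \tag{$\calP_{TV}$}\label{eq:P}
\end{align}
and for noisy data, with a parameter $\rho\geq 1$,
\begin{align}
 \min \norm{M\mu-b}_2 \st \norm{\mu}_{TV}\leq\rho. \tag{$\calP_{TV}^{\rho,e}$}\label{eq:Pe}
\end{align}
Barzegar et al.\ \cite[Theorem 2.9]{BCF} gave a recovery guarantee for both programs. It involves two parameters $\beta(R)$ and $\gamma(R)$, which describe how finely the differences of the antenna positions fill a disc of radius $R$. We prove it in the following form.

\begin{mainResult}[Informal version of Theorem \ref{th:main}]
Suppose that $\mu_0$ has a peak of weight $c$ at $\theta_0$, and no other mass at distance less than $r$ from it. If
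\[
 \gamma(R)\leq \tfrac16 \qquad\text{and}\qquad A_k(rR)^{-k}\leq \tfrac{1}{36}\abs{c},
\]
where $A_k$ depends only on $k$, then every solution of \eqref{eq:P} has mass at least $\frac79\abs{c}$ within distance $r$ of $\theta_0$. So does every solution of \eqref{eq:Pe}, in the whole range of noise levels in which the bound of \cite{BCF} is nontrivial.
\end{mainResult}

The only earlier proof we know of is the one in \cite[Section 4.1]{BCF}. It embeds the measures in a Hilbert space and invokes the soft recovery theorems of Flinth \cite{F} and Flinth and Hashemi \cite{FH}, which require a dual certificate. To build the certificate, a kernel is extended from the circle to the plane, the decay of its Fourier transform is derived from an oscillatory integral, and the inversion integral is discretized by a second-order quadrature rule.

None of these steps occurs below. We convolve the error $\mu_0-\mu_*$ of a solution $\mu_*$ with a narrow bump. If $\mu_*$ misses the peak, the resulting function has large $L^2$-norm. However, its Fourier transform is small at the antenna differences, varies slowly between them, and is small at high frequencies. This contradicts Plancherel's theorem.

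Both ingredients are classical. Comparing a band-limited function with the step function formed from its samples, and absorbing the difference, is the method of Gr\"ochenig \cite{G}. It was refined and applied to finitely many samples by Adcock, Gataric and Hansen \cite{AGH} and by Adcock, Gataric and Romero \cite{AGR}. Our Lemma \ref{lem:sampling} is a crude variant, which we prove from scratch. Decoupling separated point masses with a compactly supported kernel is the idea behind Ingham's inequality \cite{I}. That heavy regions of a measure can be recovered from Fourier data without sparsity assumptions is also the theme of \cite{CDH}. Our contribution is the observation that the two ingredients suffice for the theorem of \cite{BCF}.

\subsection{Notation}

We regard $\sph^1$ as a subset of $\R^2$, so that $\abs{\theta-\theta'}$ is the Euclidean distance and $\abs{\sph^1}=2\pi$. The oriented angle between two directions is $\angle(\theta,\theta')\in[-\pi,\pi]$. The space of complex Borel measures on $\sph^1$ is $\calM(\sph^1)$, the variation of $\mu$ is $\abs{\mu}$, and $\norm{\mu}_{TV}=\abs{\mu}(\sph^1)$. We write $B_R$ for the closed disc of radius $R$ about the origin and $\abs{I}$ for the area of $I\subseteq\R^2$. For matrices, $\norm{\cdot}_2$ is the Frobenius norm. The Fourier transform
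\[
 \widehat f(\xi)=\frac1{2\pi}\int_{\R^2}f(x)e^{i\sprod{\xi,x}}\,dx
\]
is normalized so that $\norm{\widehat f}_2=\norm{f}_2$.

\section{Theory}

This section fixes the setting, states the theorem and compares it with the original. The proofs are collected in Section \ref{sec:proofs}.

\subsection{Physical Model}

The antennas sit at $\Delta_1,\dots,\Delta_m\in\R^2$, in units in which the wavelength is $2\pi$. For uncorrelated sources with power distribution $\mu$, the noiseless covariance matrix of the array is
\[
 M\mu=\left(\int_{\sph^1}e^{i\sprod{\Delta_\ell-\Delta_{\ell'},\theta}}\,d\mu(\theta)\right)_{\ell,\ell'=1}^m .
\]
We use this formula for all $\mu\in\calM(\sph^1)$. Thus $M$ samples the planar Fourier transform of $\mu$ on the \emph{difference set} $\{\Delta_\ell-\Delta_{\ell'}\}$.

\subsection{Soft Recovery}

In \cite{BCF}, closeness of directions is measured by the autocorrelation
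\[
 a(\omega)=\int_{-\pi}^{\pi}\phi(t+\omega)\overline{\phi(t)}\,dt
\]
of a $2\pi$-periodic, $L^2$-normalized filter $\phi$. A soft recovery guarantee bounds $\abs{a(\angle(\theta_*,\theta_0))}$ from below for some $\theta_*$ in the support of the solution. Our proof uses only that $a$ is continuous with $a(0)=1$. This allows us to fix a \emph{width} $r\in(0,2]$, depending only on the filter, such that
\begin{align}\label{eq:width}
 \abs{a(\angle(\theta,\theta'))}\geq\tfrac12\qquad\text{whenever }\abs{\theta-\theta'}<r .
\end{align}

\subsection{Main Result}

\begin{defi}\label{def:cover}
An \emph{$R$-covering} associated to the array consists of distinct points $q_1,\dots,q_n$ of the difference set and measurable cells $I_j\ni q_j$, disjoint up to null sets, whose union contains $B_R$. With $d_j=\diam(I_j\cap B_R)$, its \emph{quality parameters} \cite[Definition 2.7]{BCF} are
\[
 \beta(R)=R\sqrt{\max_j\abs{I_j\cap B_R}},\qquad \gamma(R)=\sum_j d_j^2\,\abs{I_j\cap B_R}.
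\]
We call the covering \emph{admissible} if, for each $j$ with $\abs{I_j\cap B_R}>0$, either $q_j\in B_R$ or $I_j$ is connected.
\end{defi}

Admissibility takes the place of the centroid property of \cite{BCF}; see Remark \ref{rem:compare}. To specify the constants, fix a smooth function $\psi$ on $\R^2$, supported in $\{\abs{x}<\frac12\}$, with $\norm{\psi}_2=1$. For integers $k\geq0$, put
\[
 A_k=2^{k+1}\norm{(2+\abs{\cdot})^k\,\widehat\psi}_2 .
\]
This is finite because $\widehat\psi$ is a Schwartz function, and $A_k\geq4^k$.

\begin{theo}\label{th:main}
Let $\mu_0=c\delta_{\theta_0}+\mu_c$, where $c=\mu_0(\{\theta_0\})$ and $\norm{\mu_0}_{TV}=1$. Assume that
\begin{align}\label{eq:sep}
 \abs{a(\angle(\theta,\theta_0))}\leq\frac{\abs{c}}6\qquad\text{for all }\theta\in\supp\mu_c,
\end{align}
and that the array has an admissible $R$-covering with
\begin{align}\label{eq:hyp}
 \abs{\sph^1}\big(K\gamma(R)+CR^{-k}\big)<\frac{\abs{c}}6,\qquad\text{where } K=1,\quad C=A_kr^{-k}.
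\end{align}
\begin{enumerate}
\item If $b=M\mu_0$, the support of every minimizer $\mu_*$ of \eqref{eq:P} contains a point $\theta_*$ with $\abs{a(\angle(\theta_*,\theta_0))}\geq\frac38\abs{c}$.
\item If $\norm{b-M\mu_0}_2\leq\overline e$ and $\rho\geq1$, the support of every nonzero minimizer $\mu_*$ of \eqref{eq:Pe} contains a point $\theta_*$ with
\[
 \abs{a(\angle(\theta_*,\theta_0))}\geq\tau:=\frac{3\abs{c}}8-\frac{6\beta(R)\overline e+2(\rho-1)\abs{c}}{3\rho}.
\]
\end{enumerate}
Moreover, in the first case, and in the second whenever $\tau>0$, every minimizer satisfies
\begin{align}\label{eq:mass}
 \abs{\mu_*}\big(\{\theta:\abs{\theta-\theta_0}<r\}\big)\geq\tfrac79\abs{c}.
\end{align}
In particular it is nonzero, and $\theta_*$ can be chosen with $\abs{a(\angle(\theta_*,\theta_0))}\geq\frac12$. All of this remains true if \eqref{eq:hyp} is relaxed to
\begin{align}\label{eq:weak}
 \gamma(R)\leq\tfrac16,\qquad A_k(rR)^{-k}\leq\tfrac1{36}\abs{c}.
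\end{align}
\end{theo}

\begin{rem}\label{rem:compare}
Parts 1 and 2 are Theorem 2.9 of \cite{BCF}, with the same numerical bounds and with its tacit conventions written out.
\begin{enumerate}
\item \emph{The constant $C$.} It is called universal in \cite{BCF}, where $a\in\calC^k$ is assumed. This has to mean that it is independent of the array, the signal, the noise and $R$. The proof there picks up a factor $\norm{a^{(k)}}_\infty$ from the Taylor remainder in \cite[Lemma 4.3]{BCF}, and Section \ref{sec:conventions} shows that no $C$ works for all filters.

Our dependence on the filter is no worse. For $a\in\calC^k$ with $k\geq1$, we may take $r=\min\{2,(\pi\norm{a'}_\infty)^{-1}\}$. Since $\norm{a}_\infty=1$, the Landau--Kolmogorov inequality $\norm{a'}_\infty^k\leq L_k\norm{a}_\infty^{k-1}\norm{a^{(k)}}_\infty$ then gives $C\leq L_k'\max\{1,\norm{a^{(k)}}_\infty\}$, where $L_k$ and $L_k'$ depend only on $k$.

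\item \emph{The covering.} In \cite{BCF}, $q_j$ is required to be the centroid of its cell. This is used, in the proof of \cite[Proposition 4.2]{BCF}, in the form $\int_{I_j\cap B_R}(\xi-q_j)\,d\xi=0$. Every such covering is admissible, because $B_R$ is convex. The coverings of the linear and circular designs in \cite{BCF} are admissible as well, because their cells are connected. If one asks only that $q_j$ be the centroid of an arbitrary untruncated set $I_j$, the theorem is false; see Section \ref{sec:conventions}.

\item \emph{Degenerate cases.} The condition $\rho\geq1$ says that $\mu_0$ is feasible. It cannot be omitted, since for $\overline e=0$ we have $\tau\to\infty$ as $\rho\to0$. For $\tau\leq0$, part 2 has no content, and the word ``nonzero'' only ensures that there is a support point to name.
\end{enumerate}
\end{rem}

\subsubsection{The Quality Parameters of Concrete Designs}

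Since centroids play no role, we may use the Voronoi cells of the difference set. They are convex, so they form an admissible covering. If every point of $B_R$ is within distance $h$ of the difference set, then $I_j\cap B_R$ lies in the disc of radius $h$ about $q_j$, and therefore
\[
 \beta(R)\leq\sqrt\pi\,hR,\qquad\gamma(R)\leq4\pi h^2R^2 .
\]

\paragraph{Circular Arrays.}
Place $m$ equispaced antennas on a circle of diameter $R$. Every point of $B_R$ is a difference of two points of this circle, each within $\pi R/(2m)$ of an antenna. Hence we may take $h=\pi R/m$, which gives
\[
 \beta(R)\leq\pi^{3/2}R^2m^{-1},\qquad\gamma(R)\leq4\pi^3R^4m^{-2}.
\]
These are the rates of \cite[Proposition 2.13]{BCF}, so the centroidal cells constructed in \cite[Section 4.2]{BCF} are not needed for recovery either. The first condition in \eqref{eq:weak} holds once $m\geq28R^2$, however weak the peak is.

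\section{Proofs}\label{sec:proofs}

\subsection{Soft Recovery}

We abbreviate $\beta=\beta(R)$ and $\gamma=\gamma(R)$. The geometry of the array enters only through the following inequality.

\begin{lem}\label{lem:sampling}
Consider an admissible $R$-covering with $R\geq2$ and $\gamma\leq\frac16$. Every $f\in L^2(\R^2)$ vanishing outside $B_2$ satisfies
\[
 \norm{f}_2\leq\frac{2\beta}{R}\Big(\sum_j\abs{\widehat f(q_j)}^2\Big)^{1/2}+2\norm{\widehat f}_{L^2(\abs{\xi}>R/2)} .
\]
\end{lem}

\begin{proof}
We ignore the cells that meet $B_R$ in a null set. For $\xi\in I_j\cap B_{R/2}$, we have
\[
 \min\{1,\abs{\xi-q_j}\}\leq d_j .
\]
This is clear if $q_j\in B_R$. Otherwise $I_j$ is connected and leaves $B_R$, so it contains a point of modulus $R$, and $d_j\geq R/2\geq1$.

It follows that $\abs{e^{i\sprod{\xi,x}}-e^{i\sprod{q_j,x}}}\leq2d_j$ for $x\in B_2$. Since $\norm{f}_1\leq2\sqrt\pi\norm{f}_2$ by Cauchy--Schwarz,
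\[
 \abs{\widehat f(\xi)}\leq\abs{\widehat f(q_j)}+\frac{2d_j}{\sqrt\pi}\norm{f}_2\qquad\text{for }\xi\in I_j\cap B_{R/2}.
\]
Taking $L^2$-norms over $B_{R/2}$ and inserting the definitions of $\beta$ and $\gamma$, we get
\[
 \norm{\widehat f}_{L^2(B_{R/2})}\leq\frac\beta R\Big(\sum_j\abs{\widehat f(q_j)}^2\Big)^{1/2}+2\sqrt{\frac\gamma\pi}\,\norm{f}_2 .
\]
By Plancherel's theorem, the left-hand side is at least $\norm{f}_2-\norm{\widehat f}_{L^2(\abs{\xi}>R/2)}$. As $2\sqrt{\gamma/\pi}\leq\frac12$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Since $\abs{c}\leq1$, condition \eqref{eq:hyp} implies \eqref{eq:weak}, and we assume only the latter. It forces $c\neq0$, and also $rR>4$ because $A_k\geq4^k$. Thus $R>2\geq r$. Let $U=\{\theta\in\sph^1:\abs{\theta-\theta_0}<r\}$. By \eqref{eq:width} and \eqref{eq:sep}, $U$ does not meet $\supp\mu_c$.

Let $\mu_*$ be a minimizer and $\nu=\mu_0-\mu_*$. In the noiseless case, set $\rho=1$ and $\overline e=0$, so that $\tau=\frac38\abs{c}$. For either program $\mu_0$ is feasible, whence
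\[
 \norm{M\nu}_2\leq2\overline e,\qquad\norm{\nu}_{TV}\leq2\rho .
\]
If $\tau\leq0$, there is nothing to prove. We therefore assume $\tau>0$, which rearranges to
\begin{align}\label{eq:tau}
 2\beta\overline e+\tfrac7{24}\rho\abs{c}<\tfrac23\abs{c}.
\end{align}

The bump $\psi_r(x)=r^{-1}\psi(x/r)$ has $L^2$-norm one and vanishes for $\abs{x}\geq r/2$. The smoothed error
\[
 f(x)=\int_{\sph^1}\psi_r(x-\theta)\,d\nu(\theta),\qquad x\in\R^2,
\]
thus vanishes outside $B_2$. We estimate $\norm{f}_2$ from both sides.

\emph{Lower bound:} On the disc $\{\abs{x-\theta_0}<r/2\}$, only points $\theta\in U$ contribute to the integral. There,
\[
 f(x)=c\,\psi_r(x-\theta_0)-\int_U\psi_r(x-\theta)\,d\mu_*(\theta).
\]
The first term has $L^2$-norm $\abs{c}$ on this disc. By Minkowski's inequality, the second has norm at most $\abs{\mu_*}(U)$. Hence $\norm{f}_2\geq\abs{c}-\abs{\mu_*}(U)$.

\emph{Upper bound:} We have
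\[
 \widehat f(\xi)=r\,\widehat\psi(r\xi)\int_{\sph^1}e^{i\sprod{\xi,\theta}}\,d\nu(\theta),
 \qquad \norm{\widehat\psi}_\infty\leq\frac{\norm{\psi}_1}{2\pi}\leq\frac1{4\sqrt\pi}<\frac16 .
\]
The integral is bounded by $2\rho$ everywhere, and its values at the points $q_j$ are entries of $M\nu$ in different positions. Consequently,
\begin{align*}
 \Big(\sum_j\abs{\widehat f(q_j)}^2\Big)^{1/2}&\leq\frac r6\norm{M\nu}_2\leq\frac{r\overline e}3,\\
 \norm{\widehat f}_{L^2(\abs{\xi}>R/2)}&\leq2\rho\,\norm{\widehat\psi}_{L^2(\abs{\eta}>rR/2)}
 \leq2\rho\Big(\frac2{rR}\Big)^k\norm{\,\abs{\cdot}^k\widehat\psi}_2\leq\rho A_k(rR)^{-k}.
\end{align*}

We insert these bounds into Lemma \ref{lem:sampling}, and then use $r\leq R$, \eqref{eq:weak} and \eqref{eq:tau}:
\[
 \abs{c}-\abs{\mu_*}(U)\leq\norm{f}_2\leq\frac{2r\beta\overline e}{3R}+2\rho A_k(rR)^{-k}
 \leq\tfrac13\big(2\beta\overline e+\tfrac16\rho\abs{c}\big)<\tfrac29\abs{c}.
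\]
This proves \eqref{eq:mass}. In particular, $U$ contains a point $\theta_*$ of $\supp\mu_*$, and \eqref{eq:width} gives $\abs{a(\angle(\theta_*,\theta_0))}\geq\frac12\geq\frac38\abs{c}\geq\tau$.
\end{proof}

\subsection{Necessity of the Conventions}\label{sec:conventions}

The two examples below justify items 1 and 2 of Remark \ref{rem:compare}. They play no part in the proof above. In both, $k\geq1$ and $K,C>0$ are arbitrary.

\paragraph{The Constant Depends on the Filter.}
Choose $R$ large, and then a large and fine square array with its square cells, so that $2\pi(K\gamma(R)+CR^{-k})<\frac1{18}$. Fix $\theta_0$. The vectors $M\delta_\theta$ with $\theta\neq\theta_0$ span a finite-dimensional space, which by continuity contains $M\delta_{\theta_0}$. Select a basis $M\delta_{\theta_1},\dots,M\delta_{\theta_s}$ among them. For $\theta'\neq\theta_0$ close enough to $\theta_0$, we can write
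\[
 M(\delta_{\theta_0}-\delta_{\theta'})=\sum_{\ell=1}^s w_\ell M\delta_{\theta_\ell}\qquad\text{with }\sum_{\ell=1}^s\abs{w_\ell}\leq1 .
\]
Let $\mu_0$ be $\delta_{\theta_0}-\delta_{\theta'}-\sum_\ell w_\ell\delta_{\theta_\ell}$ divided by its $TV$-norm. Then $c\geq\frac13$, so the inequality in \eqref{eq:hyp} holds with the given $K$ and $C$. Take as filter the $L^2$-normalized Poisson kernel with parameter $t<1$. Its autocorrelation $a(\omega)=(1-t^2)^2/\abs{1-t^2e^{i\omega}}^2$ is smooth, and satisfies \eqref{eq:sep} for $t$ close to $1$. But $M\mu_0=0$, so the only minimizer of \eqref{eq:P} is the zero measure.

\paragraph{Centroids of Arbitrary Sets Do Not Suffice.}
Fix a smooth filter with $\abs{a(\pi)}<\frac38$, and choose $R$ with $2\pi CR^{-k}<\frac1{12}$. Partition $B_R$ into a small disc $I_0$ about the origin and small pieces $P_1,\dots,P_n$ of positive area. Put antennas at $q_j=(10Rj,0)$ for $0\leq j\leq n$, and set
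\[
 I_j=P_j\cup\{q_j\}\cup(2q_j-P_j),\qquad1\leq j\leq n .
\]
The cells are disjoint, and each contains exactly one point of the difference set, which is its centroid. Since $I_j\cap B_R=P_j$, a fine enough partition gives $2\pi K\gamma(R)<\frac1{12}$. Thus $\mu_0=\delta_{(0,1)}$ satisfies \eqref{eq:sep} and the inequality in \eqref{eq:hyp}. However, $M\delta_{(0,-1)}=M\mu_0$, and the diagonal entries force every feasible measure to have total mass one. So $\delta_{(0,-1)}$ minimizes \eqref{eq:P}, and it violates the conclusion.

\end{document}
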